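\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A short proof of the central limit theorem for stochastic gradient descent with random search directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gbaguidi (2025) showed that stochastic gradient descent with random search directions is asymptotically normal, by appealing to a general central limit theorem for stochastic algorithms. We give a self-contained proof in about one page. A single mean-square recursion compares the iterates with an explicit weighted sum of independent vectors. The proof needs no martingale limit theorem, no Lindeberg condition, no estimate on products of matrices and no preliminary rate of convergence for the iterates.
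\end{abstract}

\section{Introduction}

We study the minimization over $\R^d$ of a finite average of differentiable functions,
\[
f(x)=\frac1N\sum_{k=1}^N f_k(x).
\]
The method of \citet{rm} follows the gradient of one randomly chosen term. The SCORS algorithm of \citet{gb} keeps only the component of that gradient along a random vector:
\begin{equation}\tag{SCORS}
X_{n+1}=X_n-\gamma_nV_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n),\qquad n\geqslant1.
\end{equation}
Here $U_{n+1}$ is uniform on $\{1,\dots,N\}$, the direction $V_{n+1}$ may be a rescaled coordinate vector, a Gaussian vector or a point on a sphere, and the deterministic steps $\gamma_n>0$ satisfy
\begin{equation}\label{steps}
\sum_{n\geqslant1}\gamma_n=\infty,\qquad\sum_{n\geqslant1}\gamma_n^2<\infty.
\end{equation}

The main theorem of \citet[Theorem 2]{gb} states that, for $\gamma_n=1/n$, the error $\sqrt n(X_n-x^*)$ around the critical point $x^*$ has a Gaussian limit. Our purpose is to simplify its proof. We introduce a sum $Y_n$ of independent vectors with explicit power weights, whose limit law is read off from a Riemann sum, and we estimate only the difference $Z_n=X_n-x^*-Y_n$. The key observation is that the error made by linearizing $\nabla f$ is
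\[
o(\|X_n-x^*\|)=o(\|Z_n\|)+o(\|Y_n\|).
\]
The first term is absorbed by the contraction acting on $Z_n$, and the second is negligible because the variance of $Y_n$ is known. One inequality then disposes of the nonlinearity, of the dependence of the noise on $X_n$, and of the initial condition.

\subsubsection*{Organization of the paper.}
Section \ref{sec:related} reviews earlier proofs, and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} treats almost sure convergence, for completeness, and states the central limit theorem. The latter is proved in Appendix \ref{app:clt}. Appendix \ref{app:example} comments on one of its hypotheses.

\section{Related work}\label{sec:related}

Asymptotic normality in stochastic approximation goes back to \citet{chung}, \citet{sacks} and \citet{fabian}. The usual route treats the noise as a martingale difference sequence. It therefore requires a limit theorem for dependent summands, together with a verification of its hypotheses. In this way, \citet{gb} proves convergence of the conditional covariances, checks a conditional Lindeberg condition by truncation, and invokes Theorem 2.3 of \citet{zhang}. The proof of that theorem expands the iterates in products of random matrices, bounds these products, replaces them by deterministic ones and applies the martingale central limit theorem. None of these steps occurs below. Zhang's theorem is more general than ours: we take advantage of the independent sampling in SCORS and of the symmetry of the Hessian.

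The idea of approximating a Robbins--Monro process by a weighted sum of independent variables is that of \citet{kersting}, and \citet{ruppert} obtained a multidimensional representation as a weighted average of the noise. Both papers establish almost sure approximations. The closest recent work is \citet{haque}, who couple the iterates with a linear recursion and obtain Wasserstein rates; see also \citet{kong}. Haque et al.\ first bound the mean squared error of the iterates through a global Lyapunov function. They also assume third moments and a linearization error $O(\|x-x^*\|^{1+\delta})$, none of which is available here. For convex objectives, \citet{fb} obtain a functional limit theorem by first proving tightness of $\sqrt n(X_n-x^*)$ and then passing to a diffusion. \citet{wei} give a self-contained proof of asymptotic normality for steps of order $n^{-\alpha}$ with $1/2<\alpha<1$.

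Our other tools are also known. Subtracting an averaged noise to get a one-step drift inequality is used, for instance, by \citet{chandak}. Localization by Egorov's theorem is a standard device, and our last summation proves a case of the numerical lemma of \citet{chung}. Our contribution is the reduction of the theorem, under its purely local hypotheses, to the single recursion \eqref{key}.

\section{Preliminaries}\label{sec:prelim}

The initial point $X_1$ is square integrable and $(X_n)$ is adapted to a filtration $(\F_n)$. Given $\F_n$, the index $U_{n+1}$ is uniform and independent of $V_{n+1}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and we put
\[
\tau^2(x)=\frac1N\sum_{k=1}^N\|\nabla f_k(x)-\nabla f_k(x^*)\|^2,
\qquad
Q=\frac1N\sum_{k=1}^N\nabla f_k(x^*)\nabla f_k(x^*)^T.
\]
The standing assumptions of \citet{gb} are the following, with the same numbering.

\begin{assumption}\label{a1}
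There is a constant $m_4$ such that, for every $n$, almost surely, $\E[V_{n+1}V_{n+1}^T|\F_n]=\I$ and $\E[\|V_{n+1}\|^4|\F_n]\leqslant m_4$.
\end{assumption}
\begin{assumption}\label{a2}
The function $f$ is of class $C^1$, and $x^*$ is the only zero of $\nabla f$.
\end{assumption}
\begin{assumption}\label{a3}
The function $F(x)=\langle x-x^*,\nabla f(x)\rangle$ is positive on $\R^d\setminus\{x^*\}$.
\end{assumption}
\begin{assumption}\label{a4}
For some constant $L$, the bound $\tau^2(x)\leqslant L\|x-x^*\|^2$ holds on $\R^d$.
\end{assumption}

Denote the update and its value at the optimum by
\[
G_{n+1}=V_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(X_n),\qquad
\xi_{n+1}=V_{n+1}V_{n+1}^T\nabla f_{U_{n+1}}(x^*).
\]
Conditional independence, Assumption \ref{a1}, $\nabla f(x^*)=0$ and $\|vv^T\|=\|v\|^2$ give
\begin{align}
\E[G_{n+1}|\F_n]&=\nabla f(X_n),&\E[\xi_{n+1}|\F_n]&=0,\label{mean}\\
\E[\|G_{n+1}-\xi_{n+1}\|^2|\F_n]&\leqslant m_4\tau^2(X_n),&\E[\|\xi_{n+1}\|^2|\F_n]&\leqslant m_4\tr Q.\label{var}
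\end{align}

\section{Main results}\label{sec:main}

\subsection{Almost sure convergence}

The central limit theorem takes almost sure convergence as a hypothesis. Theorem 1 of \citet{gb} supplies it. We include a proof by the classical supermartingale argument of \citet{glad} and \citet{rs}, for which we claim no novelty.

\begin{theorem}\label{th:as}
Under \eqref{steps} and Assumptions \ref{a1}--\ref{a4}, almost surely $X_n\to x^*$ and $f(X_n)\to f(x^*)$.
\end{theorem}

\begin{proof}
Let $T_n=1+\|X_n-x^*\|^2$. By \eqref{var} and Assumption \ref{a4}, $\E[\|G_{n+1}\|^2|\F_n]\leqslant CT_n$ for a constant $C$. Expanding the square and using \eqref{mean},
\[
\E[T_{n+1}|\F_n]\leqslant(1+C\gamma_n^2)T_n-2\gamma_nF(X_n).
\]
The products $\pi_n=\prod_{k\geqslant n}(1+C\gamma_k^2)$ decrease to $1$. Hence $\pi_nT_n+2\sum_{k<n}\gamma_kF(X_k)$ is a nonnegative supermartingale, and it has a finite limit almost surely. Thus $\sum\gamma_kF(X_k)<\infty$ and $\|X_n-x^*\|$ converges. A positive limit would eventually confine $X_n$ to a compact set avoiding $x^*$. There $F$ has a positive minimum, which contradicts $\sum\gamma_k=\infty$. So $X_n\to x^*$, and $f(X_n)\to f(x^*)$ by continuity.
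\end{proof}

\subsection{Central Limit Theorem}

From now on the directions are i.i.d.: each $V_{n+1}$ is independent of $\F_n$ and distributed as a fixed vector $V$. Then $(X_n)$ is a Markov chain with prescribed transitions. Without changing its law, we may take the pairs $(U_n,V_n)$ to be i.i.d.\ and independent of $X_1$, with $\F_n=\sigma(X_1,U_2,V_2,\dots,U_n,V_n)$. The vectors $\xi_n$ are then i.i.d.\ and centered, with covariance
\[
\Gamma=\E[VV^TQVV^T].
\]

\begin{assumption}\label{a5}
The function $f$ is twice differentiable at $x^*$, with $\nabla f(x^*)=0$, and the least eigenvalue $\rho$ of the symmetric matrix $H=\nabla^2f(x^*)$ exceeds $1/2$.
\end{assumption}

\begin{theorem}\label{th:clt}
Let $\gamma_n=1/n$, let the directions be i.i.d., and let Assumptions \ref{a1} and \ref{a5} hold. Suppose that $X_n\to x^*$ almost surely and that each $\nabla f_k$ is continuous at $x^*$, as is the case under Assumption \ref{a4}. Then
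\[
\sqrt n(X_n-x^*)\xrightarrow{\ \mathcal L\ }\mathcal N_d(0,\Sigma),
\qquad
\Sigma=\int_0^\infty e^{-(H-\I/2)u}\,\Gamma\,e^{-(H-\I/2)u}\,du.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

This is Theorem 2 of \citet{gb} at full strength. It covers every $\rho>1/2$, allows $\Gamma$ to be singular, and uses only four moments of $V$. Continuity of the $\nabla f_k$ at $x^*$ is not repeated in the original statement. It follows from the standing Assumption \ref{a4}, and the original proof uses it to obtain $Q$ as a limit. Appendix \ref{app:example} shows that the conclusion can fail without it.

\appendix

\section{Proof of Theorem \ref{th:clt}}\label{app:clt}

\begin{proof}
Translate so that $x^*=0$, and work in an orthonormal basis in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For $t>0$, write $t^H=\operatorname{diag}(t^{\lambda_1},\dots,t^{\lambda_d})$. Define
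\begin{equation}\label{defY}
Y_{n+1}=-n^{-H}\sum_{k=1}^nk^{H-\I}\xi_{k+1},\qquad Z_{n+1}=X_{n+1}-Y_{n+1}\qquad(n\geqslant1).
\end{equation}

\medskip\noindent\textbf{Step 1: $\sqrt n\,Y_n$ converges in law to $\mathcal N_d(0,\Sigma)$, and $\E\|Y_n\|^2=O(1/n)$.}
We have $\sqrt n\,Y_{n+1}=\sum_{k=1}^nW_{n,k}\xi_{k+1}$, where $W_{n,k}=-n^{-1/2}(k/n)^{H-\I}$ has norm $n^{-1/2}(k/n)^{\rho-1}$. Recall that $n^{-1}\sum_{k=1}^n(k/n)^b\to1/(b+1)$ for $b>-1$. Since $\rho>1/2$,
\[
\max_{k\leqslant n}\|W_{n,k}\|\to0,\qquad
\sum_{k=1}^n\|W_{n,k}\|^2=O(1),\qquad
\sum_{k=1}^n(W_{n,k}\Gamma W_{n,k})_{ij}\to\frac{\Gamma_{ij}}{\lambda_i+\lambda_j-1}=\Sigma_{ij}.
\]
The last limit says that the covariance of $\sqrt n\,Y_{n+1}$ tends to $\Sigma$, so $\E\|Y_n\|^2=O(1/n)$. The characteristic function of $\xi_2$ is $\exp(-\frac12s^T\Gamma s+o(\|s\|^2))$ as $s\to0$. By independence, for each fixed $t\in\R^d$,
\[
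\E\,e^{\mathrm i\langle t,\sqrt n\,Y_{n+1}\rangle}
=\exp\Big(-\frac12\sum_{k=1}^nt^TW_{n,k}\Gamma W_{n,k}t+o(1)\sum_{k=1}^n\|W_{n,k}\|^2\Big)
\longrightarrow e^{-t^T\Sigma t/2}.
\]
L\'evy's continuity theorem gives the convergence in law.

\medskip\noindent\textbf{Step 2: $\sqrt n\,Z_n\to0$ in probability.}
For $n\geqslant2$, \eqref{defY} gives $Y_{n+1}=(1-1/n)^HY_n-\xi_{n+1}/n$. Put $H_n=n\big(\I-(1-1/n)^H\big)$, so that $H_n\to H$. Subtracting from $X_{n+1}=X_n-G_{n+1}/n$, we get
\begin{equation}\label{recZ}
Z_{n+1}=Z_n-\frac1n\Delta_{n+1},\qquad\Delta_{n+1}=G_{n+1}-\xi_{n+1}-H_nY_n.
\end{equation}

Fix $\eta>0$. By Egorov's theorem, $X_n\to0$ uniformly on an event of probability at least $1-\eta$. So there are an integer $m\geqslant2$ and positive deterministic numbers $\delta_n\to0$ such that the decreasing events
\[
A_n=\{\|X_k\|\leqslant\delta_k\text{ for all }m\leqslant k\leqslant n\}\in\F_n\qquad(n\geqslant m)
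\]
all have probability at least $1-\eta$. Let $u_n=\E[\|Z_n\|^2\ind_{A_n}]$, which is finite because $X_n$ is bounded on $A_n$.

By \eqref{var}, the continuity of the $\nabla f_k$ at $0$ and Step 1,
\begin{equation}\label{second}
\E[\|\Delta_{n+1}\|^2\ind_{A_n}]\leqslant2m_4\sup_{\|x\|\leqslant\delta_n}\tau^2(x)+2\|H_n\|^2\,\E\|Y_n\|^2\longrightarrow0.
\end{equation}
By \eqref{mean},
\[
\E[\Delta_{n+1}|\F_n]=HZ_n+R_n,\qquad R_n=\big(\nabla f(X_n)-HX_n\big)+(H-H_n)Y_n.
\]
Now $\nabla f(x)-Hx=o(\|x\|)$ and $\|X_n\|\leqslant\|Z_n\|+\|Y_n\|$. Hence there are deterministic $\varepsilon_n\to0$ such that $\|R_n\|\leqslant\varepsilon_n(\|Z_n\|+\|Y_n\|)$ on $A_n$. Since $2\|Z_n\|\|Y_n\|\leqslant\|Z_n\|^2+\|Y_n\|^2$, it follows that
\begin{equation}\label{first}
2\big\langle Z_n,\E[\Delta_{n+1}|\F_n]\big\rangle\geqslant(2\rho-3\varepsilon_n)\|Z_n\|^2-\varepsilon_n\|Y_n\|^2\qquad\text{on }A_n.
\end{equation}

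Choose $a\in(1,2\rho)$. Take squared norms in \eqref{recZ} and integrate over $A_n\supset A_{n+1}$. By \eqref{second}, \eqref{first} and $\E\|Y_n\|^2=O(1/n)$, for all large $n$,
\begin{equation}\label{key}
u_{n+1}\leqslant\Big(1-\frac an\Big)u_n+o\Big(\frac1{n^2}\Big).
\end{equation}
As $1-a/n\leqslant(1-1/n)^a$, this yields $n^au_{n+1}\leqslant(n-1)^au_n+o(n^{a-2})$. Summing and using $a>1$, we get $n^au_{n+1}=o(n^{a-1})$, that is, $nu_n\to0$. For every $r>0$, Markov's inequality now gives
\[
\P(\sqrt n\,\|Z_n\|>r)\leqslant\eta+\frac{nu_n}{r^2}\longrightarrow\eta.
\]
Since $\eta$ is arbitrary, Step 2 is proved.

\medskip
The theorem follows from $\sqrt n\,X_n=\sqrt n\,Y_n+\sqrt n\,Z_n$ and Slutsky's lemma.
\end{proof}

\section{Additional remark on the continuity hypothesis}\label{app:example}

This example plays no part in the proof. It shows that continuity of the $\nabla f_k$ at $x^*$ cannot be deleted from Theorem \ref{th:clt}. Take $d=1$, $V_n=1$, $X_1$ uniform on $[0,1]$, and let $f_1,\dots,f_4$ be
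\[
\frac{x^2}2\pm\int_0^x\cos(1/t)\,dt,\qquad\frac{x^2}2\pm\int_0^x\sin(1/t)\,dt.
\]
Integration by parts shows that both integrals are $O(x^2)$. So every $f_k$ is differentiable with $f_k'(0)=0$, and we have $f(x)=x^2/2$, $H=1$ and $Q=\Sigma=0$.

Each update map is analytic and nonconstant on both open half-lines, so its level sets are countable. By induction $X_n$ has no atom, and in particular $X_n\neq0$ almost surely. Therefore $(nX_{n+1})_{n\geqslant0}$ is a martingale whose increments are bounded by $1$ and have conditional variance $1/2$. The strong law and the central limit theorem for martingales with bounded increments give $X_n\to0$ almost surely and $\sqrt n\,X_n\to\mathcal N(0,1/2)$ in law, although $\Sigma=0$.

\end{document}
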